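# The Exact Burn-In of Hybrid Decentralized Optimization: When Zeroth-Order Agents Start to Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid decentralized optimization, $n$ agents meet in random pairs. Of these, $n_1$ compute stochastic gradients, and $n_0$ observe only differences of function values. The known guarantee for $\ell$-strongly convex, $L$-smooth objectives on $\mathbb R^d$ needs parallel time at least of order $n+d$. We determine how far this burn-in can be reduced, including the leading constant. Let $N=n_1+n_0/d$ and $\Lambda=-\ln(1-\sqrt{\ell/L})$. When $d\gg\ln n$, the optimal parallel time to reach a polynomially small squared error $\Delta$ above the statistical limit $1/N$ is asymptotic to $\ln(1/\Delta)\,[\ln(1/\Delta)+2\ln(n/N)]/(8\Lambda)$. The lower bound covers all randomized protocols with unlimited messages. An anonymous protocol with a shared clock attains it, sending two vectors and one scalar per interaction. The condition on $d$ cannot be dropped. As a consequence, when $d$ and $n_0/(dn_1)$ grow polynomially in $n_1$, zeroth-order agents worsen the optimal error until time $\ln n_1\ln(n_1d^2)/(8\Lambda)$ and improve it afterwards.

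## 1 Introduction

Spreading a learning task over many devices pays off only after their samples have been pooled. Without a coordinator, pooling takes time, so guarantees for decentralized methods typically apply after an initial *burn-in*.

Ansaripour, Talaei, Nadiradze and Alistarh (2025) introduced a *hybrid* setting, in which $n_1$ first-order and $n_0$ zeroth-order agents interact in random pairs. For strongly convex objectives, with the other parameters fixed, their HDO algorithm has error $O\big(\frac{\log T}{T}\cdot\frac{dn_0+n_1}{n}\big)$ after $T$ interactions. The guarantee requires $T/\log T=\Omega(n(n+d))$. Their experiments show that the early period matters: a small first-order population leads at first, and the hybrid population overtakes it later. This raises the following question:

> *How long must a hybrid population run before it benefits from its size, and from its zeroth-order agents in particular?*

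We answer it for the best possible protocol. Define

$$N=n_1+\frac{n_0}{d},\qquad \rho=1-\sqrt{\ell/L},\qquad \Lambda=\ln\frac1\rho .$$

Informally, the optimal squared error $\Delta$ at parallel time $\tau=T/n$ of order $\ln^2n$ satisfies

$$\ln\frac1\Delta\;\sim\;\min\Big\{\ln N,\ \sqrt{\ln^2\tfrac nN+8\Lambda\tau}-\ln\tfrac nN\Big\}.\tag{1}$$

To interpret (1), suppose that the agents are at distance $r$ from the optimum. A useful gradient then takes about $r^{-2}$ first-order samples, or the samples of $(n/N)r^{-2}$ typical agents. In time $s$ an agent hears from about $e^{2s}$ others, and each useful gradient shrinks $r$ by the factor $\rho$. Adding up the waiting times gives (1). Our main result is that no form of pipelining, speculation or coding improves on this count, even by a constant factor.

The constant is what decides the question. First-order and hybrid populations of polynomially related sizes all have burn-in of order $\ln^2 n$, so bounds up to constants cannot tell which is ahead.

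The lower bound needs two ingredients. One is a hard function that retains the exact rate $\rho$ while hiding each scale from queries made at coarser scales. The other is an information inequality with tails strong enough to exclude even one lucky agent among $n$. The upper bound needs a replacement for pairwise averaging, which reduces variance at only half the best possible exponential rate.

**Related Work.** The interaction model is due to Angluin et al. (2006), and Nadiradze et al. (2021) analyzed SGD in it. On fixed networks, Scaman et al. (2017) gave order-optimal bounds for exact gradients. For stochastic gradients, the recent accelerated methods of Sun and Yuan (2026) and of Kluger, Attia and Koren (2026) are optimal up to logarithmic factors. In our model the entire burn-in is polylogarithmic.

The closest lower bound we know is that of Tyurin and Richtárik (2024), in which each step along a hard chain costs the time needed to collect a minibatch. We use the same principle. Their bound concerns non-convex objectives, fixed networks and zero-respecting first-order methods, and it is tight up to a factor $\log n$. Woodworth et al. (2018) studied lower bounds for general dependency graphs of queries. The factor $d$ for two-point feedback appears in Duchi et al. (2015).

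With exact gradients, the rate $\rho$ is attained by triple momentum (Van Scoy, Freeman and Lynch 2018) and is optimal (Drori and Taylor 2022). Our Lemma 6 is a robust variant of the Drori–Taylor function. Hiding a chain in random directions is standard (Carmon et al. 2020), and Duchi, Ruan and Yun (2018) used nested instances for batched optimization. Lemma 5 is a higher-moment form of the van Trees argument (Gill and Levit 1995). Adding evidence at random meetings, as our protocol does, appears in Duffie and Manso (2007).

## 2 Preliminaries

### 2.1 The System Model

There are $n=n_0+n_1$ agents. At each step a pair is drawn uniformly, independently of the past. The two agents may exchange information, make one oracle query each, and exchange information again. After $T$ steps every agent outputs a point. We write $X$ for the output of a uniformly random agent.

For the lower bound, agents may have identifiers, shared randomness, unlimited memory and messages, and advance knowledge of the schedule. Our algorithm needs only the problem parameters and a shared step counter.

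### 2.2 Optimization Setup

We use the assumptions of Ansaripour et al. Fix $0<\ell<L$, $\sigma_0,\sigma_1>0$ and $\varsigma_0,\varsigma_1\ge0$. Agent $i$ has a local objective $f^i=\mathbb E_\xi F^i(\cdot,\xi)$. Each type holds a copy of the data, so the average of the $f^i$ over each nonempty type is the same function $f$.

**Assumption 1 (Strong convexity).** The function $f$ is $\ell$-strongly convex. We normalize its minimizer by $\|x^*\|\le1$.

**Assumption 2 (Smooth samples).** Every $\nabla F^i(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 3 (Data split).** For all $x$, the average of $\|\nabla f^i(x)-\nabla f(x)\|^2$ over the agents of order $a\in\{0,1\}$ is at most $\varsigma_a^2$.

**Assumption 4 (Noise).** The gradient $\nabla F^i(x,\xi)$ has mean $\nabla f^i(x)$ and variance at most $s_i^2$. The average of $s_i^2$ over the agents of order $a$ is at most $\sigma_a^2$.

As in HDO, each query uses a fresh sample. A first-order query returns $\nabla F^i(x,\xi)$. A zeroth-order query returns $F^i(x,\xi)-F^i(x',\xi)$ for two distinct points of the agent's choice.

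We give agent $i$, and each of its queries, the *weight* $\omega_i=1$ if it is first-order and $\omega_i=1/d$ otherwise. Thus $\sum_i\omega_i=N$. We write $\omega(\mathcal A)$ for the weight of a set $\mathcal A$. Constants $C$ may change between occurrences, and never depend on $n$, $d$ or the instance.

### 2.3 Gradient Estimators and Momentum

First-order agents use $G^i(x)=\nabla F^i(x,\xi)$. Zeroth-order agents use $G^i(x)=\nu^{-1}\big(F^i(x+\nu u,\xi)-F^i(x,\xi)\big)u$ with $u\sim\mathcal N(0,I_d)$.

**Lemma 1 (Nesterov and Spokoiny 2017).** *The zeroth-order estimator has bias at most $\frac\nu2L(d+3)^{3/2}$, and*
$$\mathbb E\|G^i(x)\|^2\le\tfrac{\nu^2}2L^2(d+6)^3+2(d+4)\big(\|\nabla f^i(x)\|^2+s_i^2\big).$$

We take $\nu=1/(nd^{3/2})$. Then, for both types,

$$\|\mathbb EG^i(x)-\nabla f^i(x)\|\le C/n,\qquad \omega_i\,\mathbb E\|G^i(x)\|^2\le C\big(1+s_i^2+\|\nabla f^i(x)\|^2\big).\tag{2}$$

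For a state $Z=(x,x^-)\in\mathbb R^{2d}$, define the linear maps

$$QZ=x+\frac{\rho^2(x-x^-)}{(1+\rho)(2-\rho)},\qquad \Psi(Z,G)=\Big(x+\frac{\rho^2(x-x^-)}{2-\rho}-\frac{1+\rho}{L}G,\ x\Big).$$

One step of triple momentum is $\Phi(Z)=\Psi(Z,\nabla f(QZ))$. Its fixed point is $Z^*=(x^*,x^*)$.

**Lemma 2 (Van Scoy et al. 2018; see also Cyrus et al. 2018, Theorem 1 and inequality (11)).** *There is $C_0=C_0(\ell,L)$ such that $\|\Phi^k(Z)-Z^*\|\le C_0\rho^k\|Z-Z^*\|$ for all $Z$ and $k\ge0$.*

## 3 The Weighted HDO Algorithm

**Algorithm Description.** The algorithm takes one momentum step per phase. Within a phase, agents add their weighted proposals and track how much weight they have collected. An agent that collects too little makes no proposal in the next phase, but still relays.

The parameters are a target exponent $\beta>0$, a rate $q\in(\rho,1)$ and a slack $\epsilon>0$. Set

$$K=\Big\lceil\frac{(\beta+\epsilon)\ln n}{2\ln(1/q)}\Big\rceil,\qquad W_k=n^{2\epsilon}q^{-2k}.$$

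Phase $k\in\{0,\dots,K-1\}$ lasts $t_k$ steps, where $t_k$ is the least integer such that $g_k:=(1+2/n)^{t_k}\ge n^{1+\epsilon}W_k/N$. Initially all agents are *active*, with $Z^i=0$.

> **Algorithm 1: phase $k$ at agent $i$.**
>
> 1. *Local step, at the first interaction of the phase.* If active, compute $V^i=\Psi(Z^i,G^i(QZ^i))$ and set $(S^i,w^i)\gets(\omega_iV^i,\omega_i)$. Otherwise set $(S^i,w^i)\gets(0,0)$.
> 2. *Exchange, at every interaction.* With partner $j$, both agents replace their pair by $(S^i+S^j,\ w^i+w^j)$.
> 3. *End of the phase.* If $i$ has interacted and $w^i\ge W_k$, it is active and sets $Z^i\gets S^i/w^i$. Otherwise it is passive.

After the last phase, active agents output the first component of $Z^i$, and passive agents output $0$.

## 4 The Optimal Convergence of Hybrid Populations

Our main result makes (1) precise.

**Theorem 1.** *Let $n\to\infty$ with $N=n^{\alpha+o(1)}$ and $T=(c+o(1))\,n\ln^2n$, where $\alpha\in(0,1]$ and $c>0$ are fixed. Define*
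$$\beta^*=\min\Big\{\alpha,\ \sqrt{(1-\alpha)^2+8\Lambda c}-(1-\alpha)\Big\}.$$

***Upper Bound:*** *For every $0<\beta<\beta^*$ there are $q,\epsilon$ such that Algorithm 1 finishes within $T$ steps and has $\|X-x^*\|^2\le n^{-\beta}$ with probability $1-o(1)$, uniformly over instances satisfying Assumptions 1–4.*

***Lower Bound:*** *Suppose that $d/\ln n\to\infty$. For every $\beta>\beta^*$ and every protocol, there is an instance satisfying Assumptions 1–4 on which $\|X-x^*\|^2\ge n^{-\beta}$ with probability $1-o(1)$. In this instance $F^i(x,\xi)=f(x)+\langle\xi,x\rangle$ with Gaussian $\xi$.*

Equivalently, squared error $n^{-\beta}$ with $\beta<\alpha$ costs parallel time $(c^*(\beta)+o(1))\ln^2n$, where

$$c^*(\beta)=\frac{\beta(\beta+2-2\alpha)}{8\Lambda}.$$

Every agent can hear from every other within $O(n\ln n)$ further steps, with probability at least $1-1/n$ (Angluin, Aspnes and Eisenstat 2008). Hence the lower bound also applies to the mean of the local models, and to any other function of the agents' histories.

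**Speedup.** The error reaches its statistical limit $N^{-1+o(1)}$ at parallel time

$$(1+o(1))\,\frac{\ln^2n-\ln^2(n/N)}{8\Lambda}.$$

Consider the regime $dn_0=O(n)$ singled out by Ansaripour et al., where $\alpha=1$. If we allow a factor $n^{o(1)}$ in the error, their burn-in of order $n(n+d)\log T$ interactions can be reduced to $n\ln^2n/(8\Lambda)$, and no further. Before that time the optimal error is $\exp(-(1+o(1))\sqrt{8\Lambda\tau})$, so additional agents do not improve its exponent.

**Impact of Zeroth-Order Nodes.** Zeroth-order agents increase $N$, but they also dilute the population by the factor $n/N$. Theorem 1 gives the time at which these effects balance.

**Corollary 1.** *Let $d=n_1^{a+o(1)}$ and $n_0=n_1^{1+b+o(1)}$ with fixed $a,b>0$. Compare the hybrid population with its $n_1$ first-order agents running alone, both at parallel time $c\ln^2n_1$. Put $c_\times=(1+2\min\{a,b\})/(8\Lambda)$.*

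- *If $c<c_\times$, the optimal hybrid error is larger by a positive power of $n_1$.*
- *If $c>c_\times$, it is smaller by a positive power of $n_1$ when $b>a$, and has the same exponent when $b\le a$.*

*Proof.* Let $m=\min\{a,b\}$, so that $n/N=n_1^{m+o(1)}$. In base $n_1$, the optimal exponent is $\min\{1,\sqrt{8\Lambda c}\}$ for the first-order population. For the hybrid population it is $\min\{1+b-m,\ \sqrt{m^2+8\Lambda c}-m\}$. The second entry is always below $\sqrt{8\Lambda c}$, and it crosses $1$ at $c=c_\times$. ∎

**Impact of the Dimension.** The threshold $\ln n$ in the lower bound has the right order.

**Proposition 1.** *If $d=o(\ln n)$, then for all $c>0$ and $0<\beta<1$, some protocol achieves $\|X-x^*\|^2\le n^{-\beta}$ within $cn\ln^2n$ steps with probability $1-o(1)$.*

### 4.1 Analysis

**Proof Overview.** For the upper bound, we show that active agents stay close to a weighted mean, which follows a slightly perturbed momentum iteration. For the lower bound, we hide a sequence of random directions at decreasing scales. Each direction is invisible until its predecessor is found, and finding it requires a fresh round of information spreading. We state the main lemmas here and give all proofs in the Appendix.

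**Notation.** Fix a window of consecutive steps. The *cone* of agent $i$ is the set of agents from which information can reach $i$ during the window, including $i$. If we read the window backwards, its size starts at $1$ and moves from $m$ to $m+1$ with probability

$$\pi_m=\frac{2m(n-m)}{n(n-1)}\le\frac{2m}n.\tag{3}$$

Given its size, the rest of the cone is a uniformly random set of other agents.

**Step 1: Parameter Concentration.** Plain averaging multiplies the expected variance of the models by $1-1/(n-1)$ per step. Adding and then normalizing doubles this rate. Let $P$ be the random $n\times n$ matrix describing $t$ steps of the exchange rule of Algorithm 1.

**Lemma 3.** *Suppose that $g:=(1+2/n)^t\le n$, and fix an agent $i$.*

*(a) If $\sum_jy_j=0$, then $\mathbb E\big\|\sum_jP_{ij}y_j\big\|^2\le C\big(\|y_i\|^2+\frac gn\sum_j\|y_j\|^2\big)$.*

*(b) For fixed $\epsilon>0$, we have $\Pr\big[\sum_jP_{ij}<4gn^{-\epsilon}\big]=O(1/\ln^2n)$.*

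**Step 2: Limits on Information.** No agent collects samples much faster than this.

**Lemma 4.** *Fix $\epsilon>0$ and consider $O(n\ln^2n)$ steps. With probability $1-o(1)$, every agent interacts at most $\ln^3n$ times, and the following holds for every agent $i$ and every window, of any length $t$. The queries in the window whose answers can reach $i$ by its end have total weight at most $n^\epsilon\big(1+\frac Nne^{2t/n}\big)$.*

A small set of answers cannot reveal a random direction, even when the queries are adaptive and depend on it nonlinearly.

**Lemma 5.** *Let $\zeta\sim\mathcal N(0,I_d)$. For $t=1,\dots,m$ we observe $Y_t=\phi_t(\zeta)+\xi_t$, where $\xi_t\sim\mathcal N(0,I_{d_t})$ is independent of $\zeta$ and the past. The map $\phi_t$ may depend on $Y_1,\dots,Y_{t-1}$ and is $a_t$-Lipschitz, with $a_t,d_t$ deterministic. Put $\mathcal I=\sum_td_ta_t^2$. Then every $v=v(Y_1,\dots,Y_m)$ with $\|v\|\le1$ satisfies, for all even $p\ge2$,*
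$$\|\langle v,\zeta\rangle\|_{L^p}\le\sqrt p+p^2\sqrt{\mathcal I}.$$

**Step 3: The Hard Function.** The building block is a chain with almost the optimal rate, whose later links are invisible until the current coordinate is large.

**Lemma 6.** *Let $0<\ell'<L'$, $0<q<1-\sqrt{\ell'/L'}$ and $J\ge2$. There are $\delta\in(0,q^J/2]$ and a convex, $(L'-\ell')$-smooth function $h:\mathbb R^J\to\mathbb R$ such that:*

*(a) if $|z_i|<\delta$ for all $i\ge j$, then $h(z)=h(z_1,\dots,z_j,0,\dots,0)$;*

*(b) $\frac{\ell'}2\|z\|^2+h(z)$ is minimized at $z^*=(q,q^2,\dots,q^J)$;*

*(c) $|h(0)|$ and $\sup\|\nabla h\|$ are bounded independently of $J$.*

A single long chain would not suffice, because queries of large norm could activate its later links. We therefore nest chains of constant length $J$ in shrinking balls. Each nesting loses a factor independent of $J$, so the loss per link vanishes as $J$ grows.

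## 5 Discussion, Limitations, and Future Work

We determined the optimal error exponent of a hybrid population throughout its burn-in, and with it the time at which zeroth-order agents become useful. The early advantage of a first-order population is a property of the model, and persists under optimal protocols.

The result is asymptotic, with $\ell$, $L$ and the noise levels fixed. It determines times up to a factor $1+o(1)$ and errors up to a factor $n^{o(1)}$. It does not predict the crossover in a small experiment. Algorithm 1 uses a shared step counter, which HDO does not. The lower bound uses fresh samples and does not cover repeated queries to the same sample.

It remains open whether the same constant is attainable without a clock, and what replaces it when $d=\Theta(\ln n)$.

# Appendix

## A Proofs of the Lemmas

### Proof of Lemma 3

The one-step matrices are symmetric and i.i.d. Hence row $i$ of $P$ has the law of the vector $p$ obtained by applying the exchange rule $t$ times to the $i$-th unit vector. Its entries are nonnegative integers, and its support is the cone of $i$.

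(a) After $s$ steps, let $A_s=\mathbb E(\sum_jp_j)^2$, $B_s=\mathbb E\sum_jp_j^2$ and $D_s=\mathbb Ep_i^2$. An interaction of $a$ and $b$ increases $\sum p_j$ by $p_a+p_b$, and $\sum p_j^2$ by $p_a^2+p_b^2+4p_ap_b$. For a uniform pair, $p_ap_b$ has mean at most $(\sum p_j)^2/n^2$. Therefore

$$A_{s+1}\le\Big(1+\frac2n\Big)^2A_s+\frac{2B_s}n,\qquad B_{s+1}\le\Big(1+\frac2n\Big)B_s+\frac{4A_s}{n^2}.$$

Write $g(s)=(1+2/n)^s$. The quantity $\max\{A_s/g(s)^2,B_s/g(s)\}$ starts at $1$ and grows by a factor at most $1+\frac2{ng(s)}+\frac{4g(s)}{n^2}$ per step. Since $g\le n$, each fraction sums to at most $2$ over $s<t$. Thus $A_s\le e^4g(s)^2$ and $B_s\le e^4g(s)$. Using $D_s\ge1$, we also get

$$D_{s+1}-D_s\le\frac{2\,(2\sqrt{D_sA_s}+B_s)}{n(n-1)}\le\frac{Cg(s)}{n^2}D_s,$$

so $D_t\le C$.

The entries $p_j$ with $j\ne i$ are exchangeable. Let $a=\mathbb Ep_j^2\le Cg/n$ and $b=\mathbb Ep_jp_{j'}\in[0,a]$, for distinct $j,j'\ne i$. Since $\sum_{j\ne i}y_j=-y_i$,

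$$\mathbb E\Big\|\sum_{j\ne i}p_jy_j\Big\|^2=(a-b)\sum_{j\ne i}\|y_j\|^2+b\|y_i\|^2\le a\sum_j\|y_j\|^2 .$$

Adding the term $p_iy_i$ proves (a).

(b) We may assume $4gn^{-\epsilon}>1$. Let $m=\lceil4gn^{-\epsilon}\rceil$, which is at most $n/2$ for large $n$. By (3), the time for the cone to reach size $m$ is a sum of independent geometric variables. Its mean is at most $\frac n2(\ln m+2)$, and its variance is at most $\sum_{j\ge1}(n/j)^2\le2n^2$. Since $t\ge\frac n2\ln g$, the window exceeds this mean by at least $\frac n2(\epsilon\ln n-O(1))$. Chebyshev's inequality gives (b). ∎

### Proof of Lemma 4

The bound on the number of interactions follows from Chernoff's inequality.

Let $M$ be the size of a given cone, and fix an integer $p$. An increase of $M$ multiplies $M(M+1)\cdots(M+p-1)$ by $1+p/M$. By (3), $\mathbb EM^p\le p!\,(1+2p/n)^t$. Hence $M\le n^{\epsilon/4}e^{2t/n}$ except with probability $p!\,n^{-p\epsilon/4}$.

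Given $M$, the other members of the cone are sampled without replacement. Their weights lie in $[0,1]$ and have expected total at most $MN/n$. Chernoff's bound remains valid without replacement (Hoeffding 1963). So, for $M$ as above and large $n$, this total exceeds $n^{\epsilon/2}(1+\frac Nne^{2t/n})$ with probability at most $2^{-n^{\epsilon/2}}$.

Take $p>16/\epsilon$ and a union bound over the $O(n^3\ln^4n)$ choices of agent and window. Every relevant query is made by a member of the cone, and each member makes at most $\ln^3n$ queries. ∎

### Proof of Lemma 5

Let $\varphi$ denote standard Gaussian densities. The joint density of $(\zeta,Y)$ is $\pi=\varphi(\zeta)\prod_t\varphi(Y_t-\phi_t(\zeta))$. For fixed $Y$ it is locally Lipschitz in $\zeta$, with Gaussian decay. Almost everywhere,

$$\nabla_\zeta\pi=(S-\zeta)\pi,\qquad S=\sum_tD\phi_t(\zeta)^\top\xi_t .$$

Set $D\phi_t=0$ where the derivative does not exist. Given $\zeta$, the terms of $S$ are martingale differences of norm at most $a_t\|\xi_t\|$.

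Burkholder's inequality (1988) bounds the $L^p$ norm of a Hilbert-space martingale, for $p\ge2$, by $p-1$ times that of its square function. Also $\|\xi_t\|_{L^p}^2\le d_t+p\le p^2d_t$. Hence

$$\|S\|_{L^p}\le(p-1)\Big(\sum_ta_t^2\|\xi_t\|_{L^p}^2\Big)^{1/2}\le p^2\sqrt{\mathcal I}.$$

Put $z=\langle v,\zeta\rangle$. For fixed $Y$ the vector $v$ is constant, so $\int\langle v,\nabla_\zeta(z^{p-1}\pi)\rangle\,d\zeta=0$. Integrating over $Y$ gives

$$\mathbb Ez^p=\mathbb E\big[\langle v,S\rangle z^{p-1}\big]+(p-1)\,\mathbb E\big[\|v\|^2z^{p-2}\big].$$

By Hölder's inequality, $\|z\|_{L^p}^2\le\|S\|_{L^p}\|z\|_{L^p}+p$. Thus $\|z\|_{L^p}\le\|S\|_{L^p}+\sqrt p$. ∎

### Proof of Lemma 6

Let $M=L'-\ell'$ and $\gamma=\sqrt{\ell'L'}$. Consider $\lambda\in[0,1]^J$ with $\lambda_1=1$, and put $\lambda_{J+1}:=\lambda_J$. Define

$$p_i(\lambda)=q^i\big(\gamma\lambda_i-(\gamma-\ell')\lambda_{i+1}\big),\qquad a_i=\frac{L'}M\,q^{2i-2}(\gamma-\ell'-\gamma q^2),$$

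$$H(z,\lambda)=-\langle p(\lambda),z\rangle-\frac{\|p(\lambda)\|^2}{2M}-\sum_{i=2}^Ja_i\lambda_i,\qquad h(z)=\max_\lambda H(z,\lambda).$$

The map $\lambda\mapsto p(\lambda)$ is linear and injective. So $h$ is the conjugate of a $(1/M)$-strongly convex function on a polytope. It is therefore convex and $M$-smooth, with $\nabla h(z)=-p(\lambda)$ at the maximizer. Part (c) follows because $|p_i|\le\gamma q^i$ and the $a_i$ decay geometrically.

For (b), note that $p(\mathbf 1)=\ell'z^*$ and $z^*+p(\mathbf 1)/M=(L'/M)z^*$. At $(z^*,\mathbf 1)$ this gives $\partial_{\lambda_i}H=0$ for $2\le i<J$, and $\partial_{\lambda_J}H=\frac{L'}M(\gamma-\ell')q^{2J}>0$. By concavity, $\mathbf 1$ is the maximizer. Hence $\nabla h(z^*)=-\ell'z^*$.

For (a), the case $j=J$ is trivial, so let $j<J$. The assumption on $q$ reads $q^2<(1-\ell'/\gamma)(1-\gamma/L')$, which is equivalent to

$$a_i':=a_i-\frac{\gamma(\gamma-\ell')}Mq^{2i-2}>0.$$

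Given $\lambda$, let $\tilde\lambda$ be obtained by setting the entries after $j$ to zero, and write $\tilde p=p(\tilde\lambda)$. Then $\tilde p_i=p_i$ for $i<j$, and $\tilde p_i=0$ for $i>j$. Moreover,

$$p_j^2-\tilde p_j^2\ge-2\gamma(\gamma-\ell')q^{2j}\lambda_{j+1},\qquad \sum_{i\ge j}|p_i-\tilde p_i|\le2\gamma\sum_{i=j+1}^J\lambda_i .$$

If $|z_i|<\delta$ for all $i\ge j$, it follows that

$$H(z,\tilde\lambda)-H(z,\lambda)\ge\sum_{i=j+1}^J(a_i'-2\gamma\delta)\lambda_i .$$

This is nonnegative for small $\delta$. So the maximum can be restricted to vectors $\tilde\lambda$, both at $z$ and at its truncation. For such vectors, $H$ does not depend on $z_{j+1},\dots,z_J$. ∎

## B The Complete Proof of the Upper Bound

Here $\beta<\alpha$ and $c^*(\beta)<c$. We have $t_k=(1+o(1))\frac n2\ln g_k$, and $\ln g_k=(1-\alpha+3\epsilon+o(1))\ln n+2k\ln(1/q)$. Therefore

$$\sum_{k<K}t_k=(1+o(1))\,\frac{(\beta+\epsilon)(\beta+2-2\alpha+7\epsilon)}{8\ln(1/q)}\,n\ln^2n .$$

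Choose $q$ close to $\rho$ and $\epsilon$ small, so that this sum is below $T$ and $\beta+4\epsilon<\alpha$. For large $n$ and all $k<K$,

$$g_k\le n,\qquad N^{-1/2}=o(q^K),\qquad \frac{1+g_kN/n}{W_k^2}\le3n^{-\epsilon}q^{2k}.\tag{4}$$

We may pretend that all agents take their local step at the start of a phase. This changes nothing, since an agent that never interacts has $w^i\le1<W_k$ and becomes passive. The proposals are then independent of the phase's matrix $P$.

Let $\mathcal A_k$ be the active set at the start of phase $k$. It depends only on the types and the earlier schedule. For a constant $\eta\in(0,\frac12]$ chosen below, let $\mathcal E_k$ be the event that $\omega(\mathcal A_j)\ge(1-\eta)N$ for all $j\le k$. The events $\mathcal E_{-1}$ and $\mathcal E_0$ always hold. The constants $C$ below do not depend on $\eta$.

**Most agents stay active.** Condition on a past in $\mathcal E_k$, and put $y_j=\omega_j1_{j\in\mathcal A_k}-\omega(\mathcal A_k)/n$. At the end of the phase,

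$$w^i=\frac{\omega(\mathcal A_k)}n\sum_jP_{ij}+\sum_jP_{ij}y_j .$$

By Lemma 3(b), the first term is at least $2W_k$ except with probability $O(1/\ln^2n)$. We have $\sum y_j=0$, $|y_j|\le1$ and $\sum y_j^2\le N$. By Lemma 3(a) and (4), the second term is below $-W_k$ with probability $O(n^{-\epsilon})$.

Thus each agent becomes passive with probability $O(1/\ln^2n)$. Markov's inequality and $K=O(\ln n)$ show that $\mathcal E_{K-1}$ has probability $1-o(1)$. A uniformly random agent also ends active with probability $1-o(1)$.

**The potential.** Write $\mathrm{av}_k$ for the $\omega$-weighted average over $\mathcal A_k$. Define $\mu_0=0$, $\mu_{k+1}=\mathrm{av}_k(V^i)$, and

$$\Gamma_k=\frac1N\sum_{i\in\mathcal A_k}\omega_i\|Z^i_k-\mu_k\|^2,\qquad \gamma_k^2=\mathbb E[1_{\mathcal E_{k-1}}\Gamma_k],\qquad e_k^2=\mathbb E\big[1_{\mathcal E_{k-1}}\|\mu_k-Z^*\|^2\big].$$

By smoothness, $\|\nabla f^i(QZ^i_k)\|\le\|\nabla f^i(x^*)\|+C\|Z^i_k-Z^*\|$. Together with (2) and Assumptions 3–4, this gives, conditionally on the past,

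$$\frac1N\sum_{i\in\mathcal A_k}\omega_i^2\,\mathbb E\|G^i\|^2\le C\big(1+\Gamma_k+\|\mu_k-Z^*\|^2\big).\tag{5}$$

Now take $y_j=\omega_j(V^j-\mu_{k+1})1_{j\in\mathcal A_k}$. These vectors sum to zero, and every $i\in\mathcal A_{k+1}$ satisfies

$$\|Z^i_{k+1}-\mu_{k+1}\|\le W_k^{-1}\Big\|\sum_jP_{ij}y_j\Big\|.$$

By Lemma 3(a), the expectation of $\Gamma_{k+1}$ over $P$ is at most $CW_k^{-2}(\frac1N+\frac{g_k}n)\sum_j\|y_j\|^2$. Also $\|V^j-Z^*\|\le C(\|Z^j_k-Z^*\|+\|G^j\|)$. With (4) and (5), we obtain

$$\gamma_{k+1}^2\le Cn^{-\epsilon}q^{2k}\big(1+\gamma_k^2+e_k^2+e_{k+1}^2\big).\tag{6}$$

The same bound holds if the weights $\omega_i/N$ in $\Gamma_{k+1}$ are replaced by $1/n$, because $1/n\le1/N$.

**The mean.** Put $x=Q\mu_k$. By linearity,

$$\mu_{k+1}-\Phi(\mu_k)=\Psi\big(\mathrm{av}_k(Z^i_k)-\mu_k,\ \mathrm{av}_k(G^i)-\nabla f(x)\big).$$

On $\mathcal E_k$, the first argument has norm at most $\sqrt{2\Gamma_k}$. We split the second into four terms, each estimated on $\mathcal E_k$.

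1. The noise $\mathrm{av}_k(G^i-\mathbb EG^i)$ has conditionally independent summands. Its conditional second moment is at most $4/N$ times the right side of (5).
2. The term $\mathrm{av}_k(\mathbb EG^i-\nabla f^i(x))$ has norm at most $C/n+C\sqrt{\Gamma_k}$, by (2) and smoothness.
3. Consider $\mathrm{av}_k(\nabla f^i(x^*))$. The deterministic vectors $v_i=\omega_i\nabla f^i(x^*)$ sum to zero within each type. The law of $\mathcal A_k$ is invariant under permutations within types. Expanding the square for each type gives $\mathbb E\|\sum_{i\in\mathcal A_k}v_i\|^2\le2\sum_i\|v_i\|^2\le CN$. So this term contributes at most $CN^{-1/2}$ in $L^2$.
4. The vectors $D_i=\nabla f^i(x)-\nabla f^i(x^*)-\nabla f(x)$ satisfy $\sum_{i=1}^n\omega_iD_i=0$ and $\|D_i\|\le2L\|x-x^*\|$. The passive agents have weight at most $\eta N$. Hence $\|\mathrm{av}_k(D_i)\|\le C\eta\|\mu_k-Z^*\|$.

Altogether,

$$\delta_k:=\big\|1_{\mathcal E_k}(\mu_{k+1}-\Phi(\mu_k))\big\|_{L^2}\le C_1\big(\eta e_k+\gamma_k+N^{-1/2}(1+e_k)\big).\tag{7}$$

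**Induction.** Choose $m$ with $C_0\rho^m\le q^m/2$. The map $\Phi$ is Lipschitz, and the events $\mathcal E_k$ are decreasing. As long as $\delta_i\le q^i$ for all $i<k+j$, Lemma 2 therefore gives

$$e_{k+j}\le C_0\rho^je_k+Cq^k\qquad(0\le j\le m).$$

In particular, $e_{k+m}\le\frac12q^me_k+Cq^k$. Since $e_0\le\sqrt2$, there is $C_2=C_2(\ell,L,q)$ with the following property: if $\delta_i\le q^i$ for all $i<k$, then $e_k\le C_2q^k$.

Fix $\eta=\min\{\frac12,\frac1{2C_1C_2}\}$. We claim that for large $n$ and all $k\le K$,

$$e_k\le C_2q^k,\qquad \gamma_k\le n^{-\epsilon/3}q^k .$$

This holds for $k=0$. If it holds up to $k<K$, then (7) and (4) give $\delta_i\le(\frac12+o(1))q^i\le q^i$ for all $i\le k$. This yields the bound on $e_{k+1}$, and (6) then yields the bound on $\gamma_{k+1}$.

Finally, use the version of (6) with uniform weights. On the event that $\mathcal E_{K-1}$ holds and the chosen agent is active, $\|X-x^*\|^2$ has expectation $O(q^{2K})=O(n^{-\beta-\epsilon})$. This event has probability $1-o(1)$, and Markov's inequality completes the proof. ∎

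## C The Complete Proof of the Lower Bound

We draw $f$ at random and show that the protocol fails with probability $1-o(1)$. A fixed instance then exists by averaging. We may assume that agents always query and always forward everything they know.

Agents of order $a$ receive $F^i(x,\xi)=f(x)+\langle\xi,x\rangle$ with $\xi\sim\mathcal N(0,\sigma_a^2I_d/d)$. A *random direction* is a vector $u=\Pi(\zeta/\sqrt d)$, where $\zeta\sim\mathcal N(0,I_d)$ and $\Pi$ is the projection onto the unit ball.

**Information per query.** Suppose that $u\mapsto\nabla f(x)$ is $Cr$-Lipschitz for every $x$. Divide a first-order answer by $\sigma_1/\sqrt d$. The result is an observation as in Lemma 5, with $d_t=d$ and $a_t=Cr/\sigma_1$.

Divide a zeroth-order answer by $\sigma_0\|x-x'\|/\sqrt d$. Integrating $\nabla f$ along the segment from $x'$ to $x$ shows that this is such an observation too, with $d_t=1$ and $a_t=Cr/\sigma_0$. For any set of queries, therefore,

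$$\mathcal I\le Cr^2d\cdot(\text{total weight of the queries}).\tag{8}$$

Since $\beta>\beta^*$, either $\beta>\alpha$ or $c<c^*(\beta)$.

### C.1 The Case $\beta>\alpha$

Take $f(x)=\frac\ell2\|x-ru\|^2$ with $r=2n^{-\beta/2}$. Condition on the protocol's randomness, the output agent, and a schedule satisfying Lemma 4. All queries together have weight at most $N\ln^3n$, so $\mathcal I=o(d)$.

Apply Lemma 5 with $p=2$ and $v=X/\|X\|$, taking $v=0$ if $X=0$. It gives $\langle v,u\rangle\to0$ in probability, while $\|u\|\to1$. Hence $\|X-ru\|\ge r/2$ with probability $1-o(1)$.

### C.2 The Case $c<c^*(\beta)$

We fix constants in the following order:

1. $\ell<\ell'<L'<L$ and $q<1-\sqrt{\ell'/L'}$, with $q$ close to $\rho$;
2. a large radius $R$;
3. a large length $J$;
4. a small $\epsilon>0$.

Let $h$ and $\delta$ come from Lemma 6. Define

$$R_0=2+(1-q^2)^{-1/2},\qquad \theta=\frac{q^J}{4R},\qquad r_b=\frac{\theta^b}R,\qquad B=\Big\lfloor\frac{\beta\ln n}{2\ln(1/\theta)}\Big\rfloor .$$

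**Blocks.** For $U\in\mathbb R^{d\times J}$, let $g_U(y)=\frac{\ell'}2\|y\|^2+h(U^\top y)$, with minimizer $y_U$. Call $U$ *regular* if

$$\|U\|\le2,\qquad g_U\text{ is }\tfrac{L+L'}2\text{-smooth},\qquad \|y_U\|\le R_0-1,\qquad (U^\top y_U)_J\ge\tfrac34q^J .$$

By Lemma 6(b), $\nabla g_U(Uz^*)=U\big(\nabla h(U^\top Uz^*)-\nabla h(z^*)\big)$. For $\|U\|\le2$, strong convexity then gives $\|y_U-Uz^*\|\le C\|U^\top U-I\|$. So $U$ is regular whenever $\|U^\top U-I\|$ is below a suitable constant.

Draw independent random directions $u_1,\dots,u_{BJ}$ from Gaussians $\zeta_1,\dots,\zeta_{BJ}$. Let $U_b$ have columns $u_{bJ+1},\dots,u_{bJ+J}$, for $0\le b<B$. By Gaussian concentration, all $U_b$ are regular with probability $1-Be^{-\Omega(d)}=1-o(1)$.

**Nesting.** Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$\chi(y)=\chi_0\Big(\frac{\ln(\|y\|/R_0)}{\ln(R/R_0)}\Big),\qquad \chi(0)=1 .$$

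Uniformly in $d$, and in operator norm,

$$\|y\|\,\|\nabla\chi(y)\|+\|y\|^2\|\nabla^2\chi(y)\|=O\big(1/\ln(R/R_0)\big).\tag{9}$$

Let $m_0=0$ and $m_{b+1}=m_b+r_by_{U_b}$. Let $\mathcal B_b$ be the closed ball with center $m_b$ and radius $Rr_b=\theta^b$. In block $b$ we use the coordinate $y=(x-m_b)/r_b$. Starting from $f_{-1}(x)=\frac{\ell'}2\|x\|^2$, define

$$f_b(x)=(1-\chi(y))\,f_{b-1}(x)+\chi(y)\big(f_{b-1}(m_b)+r_b^2\,g_{U_b}(y)\big),\qquad f=f_{B-1}.$$

Suppose that all blocks are regular. In the coordinate of block $b$, the ball $\mathcal B_{b+1}$ has center $y_{U_b}$ and radius $q^J/4$. Consequently,

$$x\in\mathcal B_{b+1}\quad\Longrightarrow\quad\|y\|<R_0\ \text{ and }\ \langle u_{bJ+J},y\rangle\ge q^J/2 .\tag{10}$$

Thus the balls are nested. On $\mathcal B_b$, the function $f_{b-1}$ is either the initial quadratic or a rescaled copy of $g_{U_{b-1}}$ plus a constant. Its gradient vanishes at $m_b$, and its Hessian on $\mathcal B_b$ lies between $\ell'I$ and $\frac{L+L'}2I$ almost everywhere.

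Let $\psi(y)=g_{U_b}(y)-r_b^{-2}(f_{b-1}(x)-f_{b-1}(m_b))$. By Lemma 6(c), we have $|\psi(y)|\le C\|y\|^2$ and $\|\nabla\psi(y)\|\le C\|y\|$ for $R_0\le\|y\|\le R$. Here $C$ is independent of $J$ and $R$. Almost everywhere on $\mathcal B_b$,

$$\nabla^2f_b=(1-\chi)\nabla^2f_{b-1}+\chi\nabla^2g_{U_b}+\big(\nabla\chi\nabla\psi^\top+\nabla\psi\nabla\chi^\top+\psi\nabla^2\chi\big).$$

By (9), we can choose $R$, independently of $J$, so that the last bracket has norm at most $\min\{\ell'-\ell,(L-L')/2\}$. Outside $\mathcal B_b$ we have $f_b=f_{b-1}$, and all these functions have locally Lipschitz gradients.

By induction, $f$ is $\ell$-strongly convex and $L$-smooth. Its minimizer is $x^*=m_B$, which lies in the unit ball $\mathcal B_0$. So Assumptions 1–4 hold.

**Truncations.** For $k=bJ+j$ with $1\le j\le J$, let $f^{(k)}$ be $f_b$ with the last $J-j$ columns of $U_b$ replaced by zero. It is defined whether or not the blocks are regular, and it depends only on $u_1,\dots,u_k$.

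Write $U$ for the truncated matrix. The part of $\nabla f^{(k)}(x)$ that depends on $u_k$ is

$$r_b\big(h(U^\top y)\nabla\chi(y)+\chi(y)\,U\nabla h(U^\top y)\big).$$

It vanishes for $\|y\|>R$. Since $\|U\|\le\sqrt J$ and $h$ is Lipschitz and smooth, it is $Cr_b$-Lipschitz in $u_k$. Hence (8) applies with $r=r_b$.

Say that $x$ *exposes* a direction $u_k$ of block $b$ if $x\in\mathcal B_b$ and $|\langle u_k,y\rangle|\ge\delta$. When all blocks are regular, we have the following.

> **Claim.** If $x$ exposes none of $u_k,\dots,u_{bJ+J}$, then $x\notin\mathcal B_{b+1}$, and $f=f^{(k)}$ in a neighborhood of $x$.

The first assertion follows from (10), and it implies that $f=f_b$ near $x$. If $x\notin\mathcal B_b$, then both $f_b$ and $f^{(k)}$ equal $f_{b-1}$ near $x$. Otherwise they agree near $x$ by Lemma 6(a). This proves the claim.

**Phases.** Split time into phases $k=1,\dots,BJ$. A phase of block $b$ is empty if $r_b>n^{-\epsilon}$. Otherwise it lasts

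$$\Big\lfloor\frac n2\ln\frac{n^{1-2\epsilon}}{Nr_b^2}\Big\rfloor$$

steps. Writing $r_b^2=n^{-s}$ and passing to a Riemann sum, the total length is

$$(1+o(1))\,\frac{Jn\ln^2n}{4\ln(1/\theta)}\int_{2\epsilon}^\beta(1-\alpha-2\epsilon+s)\,ds=(1+o(1))\,\frac{J\Lambda}{\ln(1/\theta)}\,c^*(\beta-2\epsilon)\,n\ln^2n .$$

The ratio $\ln(1/\theta)/J=\ln(1/q)+\ln(4R)/J$ can be made arbitrarily close to $\Lambda$, because $R$ is chosen before $J$. Since $c<c^*(\beta)$, we can make the total length exceed $T$. Let the agents hold their outputs until the last phase ends.

**No direction is exposed in time.** Consider the *ideal execution*, in which the queries of phase $k$ are answered using $f^{(k)}$. It uses the same schedule, protocol randomness and noise as the real execution. Fix the protocol's randomness and a schedule satisfying Lemma 4.

Let $x$ be a query point of phase $k$, or an output if $k=BJ$. Condition on $\zeta_1,\dots,\zeta_{k-1}$ and on the noise of earlier phases. This fixes $m_b$ and the earlier history, and leaves $\zeta_k$ standard Gaussian.

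Let $\mathcal Q$ be the set of queries of phase $k$ whose answers can reach the agent before it chooses $x$. This set is determined by the schedule. The point $x$, and every query in $\mathcal Q$, is a function of the earlier answers in $\mathcal Q$. These answers therefore form an experiment as in Lemma 5.

By Lemma 4, the weight of $\mathcal Q$ is at most $n^\epsilon(1+n^{-2\epsilon}r_b^{-2})\le2n^{-\epsilon}r_b^{-2}$. By (8), $\mathcal I\le Cdn^{-\epsilon}$.

Take $v=y/R$ if $x\in\mathcal B_b$, and $v=0$ otherwise. With $p=2\lceil\ln n\rceil$, Lemma 5 and $d/\ln n\to\infty$ give

$$\|\langle v,\zeta_k\rangle\|_{L^p}\le\sqrt p+Cp^2\sqrt{dn^{-\epsilon}}=o(\sqrt d).$$

Exposing $u_k$ requires $|\langle v,\zeta_k\rangle|\ge\delta\sqrt d/R$. By Markov's inequality, this has probability at most $(o(1))^p$, which is below $n^{-3}$ for large $n$. The later directions of the block are independent of $v$, so the same bound holds for them, with $\mathcal I=0$.

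A union bound over the $O(n\ln^2n)$ points shows that, with probability $1-o(1)$, no point of any phase $k$ exposes any of $u_k,\dots,u_{bJ+J}$.

**Conclusion.** Suppose that this event holds and that all blocks are regular. By the Claim and induction over the steps, the real and ideal executions coincide. The Claim with $k=BJ$ then places every output outside $\mathcal B_B$. Therefore

$$\|X-x^*\|^2>\theta^{2B}\ge n^{-\beta}.\qquad∎$$

## D Proof of Proposition 1

Fix a small constant $\vartheta>0$. At the start of a phase, all agents know a ball of radius $r\in[n^{-\beta/2},1]$ containing $x^*$. Initially this is the unit ball. They take a common $\vartheta r$-net $\mathcal X$ of the ball, with $|\mathcal X|\le(3/\vartheta)^d=n^{o(1)}$.

At its first interaction, agent $i$ picks $x_i\in\mathcal X$ uniformly and computes $G^i(x_i)$. All results reach all agents within $C_3n\ln n$ steps with probability at least $1-1/n$, where $C_3$ is an absolute constant. Every agent then computes

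$$\hat g(x)=\frac{|\mathcal X|}n\sum_{i:\,x_i=x}G^i(x_i),\qquad x\in\mathcal X .$$

By (2), $\hat g(x)$ estimates $\nabla f(x)$ with bias $O(1/n)$ and variance at most $Cd|\mathcal X|/n=n^{-1+o(1)}$. By Chebyshev's inequality and a union bound, all errors are at most $\vartheta r$, except with probability $n^{\beta-1+o(1)}$.

In that case, the net point minimizing $\|\hat g\|$ has true gradient norm at most $(L+2)\vartheta r$. It therefore lies within $(L+2)\vartheta r/\ell$ of $x^*$, and it becomes the center of the next ball.

The radius falls below $n^{-\beta/2}$ after at most $1+\frac{\beta\ln n}{2\ln(\ell/((L+2)\vartheta))}$ phases. For small enough $\vartheta$, these take fewer than $cn\ln^2n$ steps. The total failure probability is $o(1)$. ∎
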